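# A Non-Gaussian Bayesian Filter Using Relaxed Power and Logarithmic Moments: Existence, Error Bounds and Super-Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the rational density surrogate $P\theta/Q$ that Wu and Lindquist determine from the power and generalized logarithmic moments up to order $2n$. We show that a surrogate of this form which matches the moments exactly need not exist. When the moment equations are replaced by two Hankel matrix inequalities, the problem has a unique solution for every density possessing these moments. The solution is rational with the same degree bound, and it is the exact rational surrogate whenever there is one. Our main result bounds its error by that of any other pair of polynomials, in a weight that can be localized. It follows that the filter converges in total variation for an arbitrary observation noise density. For a Gaussian $\theta$, sub-Gaussian states and a system noise with a Gaussian component, the expected error at time $t$ is $O(te^{-cn})$. For sub-Gaussian piecewise analytic densities with jumps, the error of the surrogate is $O(n^{-3/2})$, whereas that of the power moment surrogate is at least of order $n^{-1/2-\varepsilon}$. The exponent $3/2$ is sharp for the local error over all densities sharing the moments.

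## 1. Introduction

In this paper, we ask how accurately a Bayesian filter can be implemented with finitely many power and logarithmic moments. Outside the Gaussian case, the time update produces densities that belong to no finite-dimensional family. Each of them must be replaced by a surrogate, and the resulting errors propagate through all later steps.

Several filters build the surrogate from power moments. Wu and Lindquist [2] use a density $\theta/Q$, where $\theta$ is a reference density and $Q$ is a polynomial. Zhao and Sarmavuori [3] use quadrature and prove convergence in distribution and in moments. Iwasaki et al. [4] use score matching. Total variation bounds are available for the different filter of Cantelobre et al. [5], which approximates both the transition and the observation kernels.

In [1], Wu and Lindquist add the generalized logarithmic moments. Their main result, Theorem 3.2, asserts that minimizing the Kullback–Leibler distance under both sets of constraints yields a unique density $P\theta/Q$. They support it by showing that a Jacobian is invertible, which does not give existence. Their error analysis concerns the moments of the filter, and the benefit of the logarithmic moments is shown by simulation.

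The analogous problem on the circle is covariance and cepstral matching, due to Musicus and Kabel [6] and to Byrnes, Enqvist and Lindquist [7]. Georgiou and Lindquist [8] interpreted it as a Kullback–Leibler approximation in which moments are matched with possible slack. Ringh, Karlsson and Lindquist [9] proved that a dual minimizer exists and that it matches the moments if it is an interior point. Regularization gives approximate cepstral matching [10, 11]. Our existence proof carries the ideas of [8, 9] to the real line. We know of no bound in this literature on the total variation error as a function of the order.

Power moments alone do not confine a measure in total variation [12], so error bounds must exploit a particular reconstruction. For exponential families, this is done through the Pythagorean identity [13]. The underlying projection property fails for every other smooth $f$-divergence, including the reverse Kullback–Leibler distance used here [14]. For a single Gaussian location mixture, exponential recovery rates are obtained in [15]. Our main observation is that the logarithmic moments supply an inequality of Pythagorean type. It holds for every density consistent with the data, and it contains a free polynomial weight.

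The paper proceeds as follows. Section 2 introduces the relaxed moment conditions and states the convergence theorem for the filter. Section 3 proves the main theorem, which gives existence, uniqueness and the error inequality. Section 4 uses the free weight to show that the logarithmic moments triple the exponent of convergence at a jump. Section 5 contains three examples, including a counterexample to exact matching. Two longer proofs are deferred to the appendices.

## 2. Non-Gaussian Bayesian filtering and the relaxed moment conditions

As in [1], the system is
$$x_{t+1}=f_tx_t+\eta_t,\qquad y_t=h_tx_t+\epsilon_t ,$$
where $f_t,h_t$ are known numbers, and $x_0$ and all the noises are independent and have densities. We write $\mathcal Y_t=(y_0,\dots,y_t)$ and $\rho_{x_0|\mathcal Y_{-1}}=\rho_{x_0}$.

**Measurement update:**
$$\rho_{x_t|\mathcal Y_t}(x)\propto\rho_{\epsilon_t}(y_t-h_tx)\,\rho_{x_t|\mathcal Y_{t-1}}(x).\tag{1}$$

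**Time update:**
$$\rho_{x_{t+1}|\mathcal Y_t}(x)=\int\rho_{\eta_t}(x-f_t\omega)\,\rho_{x_t|\mathcal Y_t}(\omega)\,d\omega .\tag{2}$$

Integrals without limits are over $\mathbb R$, and $C,c$ denote positive constants that may change from line to line. We fix a probability density $\theta$ with $0<\theta(x)\le Ce^{-c|x|}$.

Let $\mathcal S_{2n}$ be the cone of polynomials of degree at most $2n$ that are nonnegative on $\mathbb R$. Let $\mathcal R_{2n}$ be the set of functions $\rho\ge0$ with $\int(1+x^{2n})(\rho+\theta|\log\rho|)<\infty$. The power and generalized logarithmic moments of $\rho\in\mathcal R_{2n}$ are
$$\sigma_k(\rho)=\int x^k\rho,\qquad \xi_k(\rho)=\int x^k\theta\log\rho,\qquad 0\le k\le 2n .$$

**Definition 2.1.** Let $\rho\in\mathcal R_{2n}$ be a probability density. A function $\tilde\rho\in\mathcal R_{2n}$ is an *exact surrogate* of $\rho$ of order $2n$ if it has the same $\sigma_0,\dots,\sigma_{2n}$ and $\xi_1,\dots,\xi_{2n}$. It is a *relaxed surrogate* of order $2n$ if
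$$\int B\tilde\rho\le\int B\rho,\qquad \int A\theta\log\tilde\rho\ge\int A\theta\log\rho\qquad\text{for all }A,B\in\mathcal S_{2n}.\tag{3}$$

Every exact surrogate with $\xi_0(\tilde\rho)\ge\xi_0(\rho)$ is a relaxed surrogate. A relaxed surrogate may have mass less than one, which the normalization in (1) corrects.

**Algorithm 1** (one step of the filter, started from $\hat\rho_{x_0|\mathcal Y_{-1}}=\rho_{x_0}$).

1. Compute $\hat\rho_{x_t|\mathcal Y_t}$ from $\hat\rho_{x_t|\mathcal Y_{t-1}}$ by (1).
2. Compute the moments $\sigma_k,\xi_k$, $k\le 2n$, of the density $\rho^\circ_t$ obtained from $\hat\rho_{x_t|\mathcal Y_t}$ by (2).
3. Let $\hat\rho_{x_{t+1}|\mathcal Y_t}$ be the rational relaxed surrogate of $\rho_t^\circ$ given by Theorem 3.2.

**Theorem 2.2.** *Let the densities $\rho_{\epsilon_t}$ be arbitrary. In each of the following cases, Algorithm 1 is almost surely well defined up to time $t$.*

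*(a) Suppose that $x_0$ and all $\eta_j$ have finite moments of all orders, and that each function $m\mapsto\int\theta(x)\log^2\rho_{\eta_j}(x-m)\,dx$ is locally bounded. Then*
$$\lim_{n\to\infty}\mathbb E\,\|\hat\rho_{x_t|\mathcal Y_t}-\rho_{x_t|\mathcal Y_t}\|_1=0 .$$

*(b) Suppose that $\theta$ is Gaussian, that each $\eta_j$ is the sum of an $\mathcal N(0,s^2)$ variable, $s>0$, and an independent variable $\eta_j'$, and that $\mathbb E\,e^{\kappa x_j^2}\le M$ for some $\kappa>0$ and all $j\le t$. Then*
$$\mathbb E\,\|\hat\rho_{x_t|\mathcal Y_t}-\rho_{x_t|\mathcal Y_t}\|_1\le C\,t\,e^{-cn},$$
*where $C$ and $c$ depend only on $\theta,s,\kappa,M$.*

The proof is given in Appendix A. It rests on the results of the next section.

## 3. A parametrization of the relaxed surrogate and its error

Fix a probability density $\rho\in\mathcal R_{2n}$ with moments $\sigma_k,\xi_k$. The problem in [1] is to minimize $\mathbb{KL}(\theta\|\tilde\rho)$, that is, to maximize $\xi_0(\tilde\rho)$, over the exact surrogates. We write $H(s)=(s_{i+j})_{i,j=0}^n$ for the Hankel matrix of a sequence.

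**Definition 3.1.** The *relaxed moment problem* is to maximize $\zeta$ over $\tilde\rho\in\mathcal R_{2n}$ and $\zeta\in\mathbb R$, subject to
$$H(\sigma(\tilde\rho))\preceq H(1,\sigma_1,\dots,\sigma_{2n}),\qquad H(\xi(\tilde\rho))\succeq H(\zeta,\xi_1,\dots,\xi_{2n}).\tag{4}$$

With equalities in (4), this is the problem of [1]. Every element of $\mathcal S_{2n}$ is a sum of two squares. Hence, with $\lambda=\zeta-\xi_0$, condition (4) says that
$$\int B\tilde\rho\le\int B\rho,\qquad \int A\theta\log\frac{\tilde\rho}{\rho}\ge\lambda A(0)\qquad\text{for all }A,B\in\mathcal S_{2n}.\tag{5}$$

For $a,b\ge0$ put $\psi(a,b)=a\log(a/b)-a+b$, with $\psi(0,b)=b$ and $\psi(a,0)=\infty$ for $a>0$. This function is convex, lower semicontinuous and positively homogeneous. It satisfies
$$(\sqrt a-\sqrt b)^2\le\psi(a,b)\le\min\Big\{\frac{(a-b)^2}{b},\ |a-b|\Big(1+\log_+\frac ab\Big)\Big\}.\tag{6}$$
The first two bounds follow from $\log u\le u-1$. The last follows from $\psi(a,b)\le b-a$ when $a\le b$, and from $\psi(a,b)+\psi(b,a)=(a-b)\log(a/b)$.

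For nonnegative functions let $\mathbb D(f\|g)=\int\psi(f,g)$. Since $\theta$ decays exponentially, $x^k\theta\log\theta$ and $x^k\theta\log B$ are integrable for every nonzero $B\in\mathcal S_{2n}$. Thus $\mathbb D(A\theta\|B\rho)$ is finite when $B\ne0$. If $P,Q$ have coefficients $p_k,q_k$, the dual functional of [1] is
$$\mathbb J(P,Q)=\sum_{k=0}^{2n}\sigma_kq_k-\sum_{k=1}^{2n}\xi_kp_k+\int P\theta\log\frac{P\theta}{Q}-\int P\theta=\mathbb D(P\theta\|Q\rho)+\xi_0P(0).$$
Finally, for any probability density $\rho$ we put
$$e_n(\rho)=\inf_{A\in\mathcal S_{2n}}\mathbb D(A\theta\|\rho),$$
which is at most $1$, as $A=0$ shows. We call a function *rational* if it equals $P\theta/Q$ with nonzero $P,Q\in\mathcal S_{2n}$.

**Theorem 3.2.** *Let $\rho\in\mathcal R_{2n}$ be any probability density.*

*(i) The relaxed moment problem has exactly one solution $\hat\rho$, and $\hat\rho$ is a rational relaxed surrogate of $\rho$. If $\rho$ is rational, then $\hat\rho=\rho$. Otherwise $\mathbb J$ attains its minimum over $P,Q\in\mathcal S_{2n}$ with $P(0)=1$, and $\hat\rho=P\theta/Q$ for every minimizer.*

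*(ii) If a rational exact surrogate exists, it equals $\hat\rho$. One exists if $\mathbb J$ has a minimizer in which $P$ and $Q$ have degree $2n$ and no real zeros.*

*(iii) Let $\tilde\rho$ be any relaxed surrogate, for instance $\hat\rho$. Let $A,B\in\mathcal S_{2n}$ with $B\neq0$, and put $D=\mathbb D(A\theta\|B\rho)$. Then*
$$\int B\big(\sqrt{\tilde\rho}-\sqrt\rho\big)^2\le4D.\tag{7}$$
*Consequently, for every measurable set $S$ with $\inf_SB>0$,*
$$\int_S|\tilde\rho-\rho|\le\frac{4D}{\inf_SB}+4\Big(D\int_S\frac\rho B\Big)^{1/2},\tag{8}$$
*and*
$$\|\tilde\rho-\rho\|_1\le4\sqrt{e_n(\rho)}.\tag{9}$$

*Proof.* For every $\tilde\rho\in\mathcal R_{2n}$ and $A,B\in\mathcal S_{2n}$ with $B\ne0$,
$$\mathbb D(A\theta\|B\rho)-\mathbb D(A\theta\|B\tilde\rho)=\int B(\rho-\tilde\rho)+\int A\theta\log\frac{\tilde\rho}\rho .\tag{10}$$
Therefore every pair $(\tilde\rho,\lambda)$ that satisfies (5) obeys
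$$\mathbb D(A\theta\|B\tilde\rho)+\lambda A(0)\le\mathbb D(A\theta\|B\rho).\tag{11}$$

(i) The pair $(\rho,0)$ satisfies (5). Suppose first that $\rho=P\theta/Q$, and let $(\tilde\rho,\lambda)$ satisfy (5) with $\lambda\ge0$. Then (11) with $(A,B)=(P,Q)$ gives $\tilde\rho=\rho$, and (5) with $A=1$ gives $\lambda=0$.

Suppose now that $\rho$ is not rational. Then $\Phi(A,B)=\mathbb D(A\theta\|B\rho)$ is strictly positive on $\mathcal S_{2n}^2\setminus\{(0,0)\}$. It is homogeneous, and it is lower semicontinuous by Fatou's lemma. Hence it has a positive minimum on the unit sphere of this closed cone, and its sublevel sets are compact. Since $\Phi(1,1)<\infty$, it attains a finite minimum $\delta$ on the set $A(0)=1$, where it differs from $\mathbb J$ by a constant.

Let $(P,Q)$ be a minimizer. Then $Q\ne0$, and we put $\hat\rho=P\theta/Q$. For $B\in\mathcal S_{2n}$ and $s>0$,
$$0\le\frac{\Phi(P,Q+sB)-\delta}{s}=\int B\rho-\int P\theta\,\frac{\log(1+sB/Q)}s .$$
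Letting $s\downarrow0$ gives $\int B\hat\rho\le\int B\rho$ by monotone convergence. In particular $\hat\rho\in\mathcal R_{2n}$.

For $A\in\mathcal S_{2n}$, homogeneity gives $\Phi(P+sA,Q)\ge\delta(1+sA(0))$. By convexity, the difference quotients of the integrand decrease to $A\theta\log(\hat\rho/\rho)$ as $s\downarrow0$, and they are integrable. Hence $\int A\theta\log(\hat\rho/\rho)\ge\delta A(0)$, and $(\hat\rho,\delta)$ satisfies (5).

For any pair satisfying (5), inequality (11) gives $\mathbb D(P\theta\|Q\tilde\rho)+\lambda\le\delta$. Thus $\lambda\le\delta$, with equality only if $\tilde\rho=\hat\rho$.

(ii) Let $\tilde\rho=P\theta/Q$ be exact. It satisfies (5) with $\lambda=\xi_0(\tilde\rho)-\xi_0$, and (10) gives $\mathbb D(P\theta\|Q\rho)=\lambda P(0)$. If $P(0)=0$, then $\tilde\rho=\rho=\hat\rho$. If $P(0)>0$, then (11) with $(A,B)=(P,Q)$ shows that $\lambda$ is maximal, so again $\tilde\rho=\hat\rho$.

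For the second claim we may assume that $\rho$ is not rational. The linear functionals
$$B\mapsto\int B(\rho-\hat\rho),\qquad A\mapsto\int A\theta\log\frac{\hat\rho}\rho-\delta A(0)$$
are nonnegative on $\mathcal S_{2n}$. By (10), they vanish at the minimizing $Q$ and $P$, respectively. Under the hypothesis these are interior points of the cone, so both functionals are zero.

(iii) By (6) and (11) with $\lambda=0$, both $\sqrt{B\tilde\rho}$ and $\sqrt{B\rho}$ lie within distance $\sqrt D$ of $\sqrt{A\theta}$ in $L^2$. This proves (7).

With $g=\sqrt{\tilde\rho}-\sqrt\rho$ we have $|\tilde\rho-\rho|\le g^2+2\sqrt\rho\,|g|$, so the Cauchy–Schwarz inequality gives (8). Since $\int\tilde\rho\le1$, we also have $\|\tilde\rho-\rho\|_1\le2\|g\|_2$, and (7) with $B=1$ gives (9). ∎

**Corollary 3.3.** *If $\int\theta\log^2\rho<\infty$, then $e_n(\rho)\to0$. If in addition $\rho$ has moments of all orders, its relaxed surrogates converge to $\rho$ in total variation.*

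*Proof.* Since $\log(\theta/\rho)\in L^2(\theta)$ and $|u\log u|\le1+u^2$, the functional
$$u\mapsto\mathbb D(u\theta\|\rho)=1+\int\theta\,\big(u\log u+u\log(\theta/\rho)-u\big)$$
is continuous on the nonnegative cone of $L^2(\theta)$. At $u_L=\min(\rho/\theta,L)$ its value is at most $\int(\rho-L\theta)_+$, which tends to zero as $L\to\infty$.

Polynomials are dense in $L^4(\theta)$ because $\theta$ has an exponential moment. Approximating $\sqrt{u_L}$ there, we obtain squares of polynomials that converge to $u_L$ in $L^2(\theta)$. Hence $e_n(\rho)\to0$, and (9) gives the second claim. ∎

*Remark.* The corollary does not require $\rho$ to be determined by its power moments. Also, part (ii) shows that the moment map is globally injective on the rational densities in $\mathcal R_{2n}$, including those whose polynomials have real zeros.

## 4. The resolution of the moment map

In this section, we choose the weight $B$ in (8) so as to isolate one point. The reference density is Gaussian. Since (3) is invariant under affine changes of variable, we take $\theta=\mathcal N(0,1)$.

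**Definition 4.1.** Let $r>0$, $M\ge1$ and $\alpha\in\{0,1,2,\dots\}$. A density $\rho$ is *of type $(r,M,\alpha)$ at $x_0$* if there are functions $\varphi_\pm$, holomorphic and bounded by $M$ on $|z-x_0|\le2r$ and real on the real axis, such that

- $\rho=\varphi_-^2\theta$ on $(x_0-r,x_0)$ and $\rho=\varphi_+^2\theta$ on $(x_0,x_0+r)$;
- $|\varphi_\pm|\ge1/M$ and $|\varphi_+^2-\varphi_-^2|\le M|x-x_0|^\alpha$ on $[x_0-r,x_0+r]$.

Thus $\alpha=0$ allows a jump and $\alpha=1$ a corner.

As in Newman's approximation of $|x|$ [16], we switch between the two sides with a polynomial $U$ and its reflection. Here, however, we must control $U(-x)^2/U(x)$ for $x>0$. Since $\cos(\pi/3)=1/2$, this leads to an entire function of order $1/3$.

**Lemma 4.2.** *Let $q\ge1$ be an integer, $F_N(z)=\sum_{k=0}^Nz^k/(3k+3q)!$ and $Z=(N/4)^3$. There are constants $N_0,C,c$, depending only on $q$, such that for $N\ge N_0$ and $0\le z\le Z$,*
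$$F_N(z)\ge c\,\frac{e^{z^{1/3}}}{(1+z)^{q}},\qquad|F_N(-z)|\le C\,\frac{e^{z^{1/3}/2}}{(1+z)^{q}}.\tag{12}$$
*In particular, $F_N(-z)^4/F_N(z)^2\le C(1+z)^{-2q}$ there. For all real $z$, we have $|F_N(z)|\le e^{N/4}\max(1,|z|/Z)^N$.*

*Proof.* The series $\Lambda(z)=\sum_kz^k/(3k)!$ satisfies
$$\Lambda(t^3)=\tfrac13\big(e^t+2e^{-t/2}\cos(\sqrt3\,t/2)\big),\qquad t\in\mathbb R.$$
Moreover $F_\infty(z)=z^{-q}\big(\Lambda(z)-\sum_{k<q}z^k/(3k)!\big)$. Hence $F_\infty$ satisfies (12) for large $z$, and by continuity and positivity for all $z\ge0$.

For $|z|\le Z$ we have $|F_\infty(z)-F_N(z)|\le\sum_{k>N}(e/12)^{3k}$, which tends to zero. The right-hand sides in (12) are bounded away from zero, so (12) holds for large $N$. The last claim holds because the coefficients are positive and $F_N(Z)\le\Lambda(Z)\le e^{N/4}$. ∎

**Lemma 4.3.** *For $\gamma,\varepsilon>0$ and an integer $m\ge1$, there is a polynomial $W$ of degree at most $C(\gamma,\varepsilon)\,m^2$ such that*
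$$|W(u)|\le e^{\varepsilon u^2}\min(1,|\gamma u|^{-m})\quad(u\in\mathbb R),\qquad W(u)\ge e^{-m\gamma^2u^2}\quad(|\gamma u|\le1).$$

*Proof.* Let $\ell$ be the least odd integer with $\ell\ge m\gamma^2/\varepsilon$, and let $T_\ell$ be the Chebyshev polynomial. Then
$$w(y)=\frac{\sin(\ell\arcsin(y/\ell))}{y}=\pm\frac{T_\ell(y/\ell)}y$$
is a polynomial of degree $\ell-1$.

For $|y|\le\ell$ we have $|w(y)|\le\min(1,1/|y|)$. For $|v|>1$ we have $|T_\ell(v)|\le(2|v|)^\ell\le e^{\ell v^2}$, so $|w(y)|\le e^{y^2/\ell}/|y|$ for $|y|>\ell$. For $0<y\le1$ we have $y\le\ell\arcsin(y/\ell)\le\pi/2$, so $w(\pm y)\ge(\sin y)/y\ge e^{-y^2}$. Take $W(u)=w(\gamma u)^m$. ∎

**Theorem 4.4.** *Let $\rho$ be a probability density of type $(r,M,\alpha)$ at $x_0$ with $\int e^{\kappa x^2}\rho\le M$ for some $\kappa>0$ and $\int\theta\log^2\rho\le M$. Put $S=[x_0-r/16,\,x_0+r/16]$. Every relaxed surrogate of order $2n$ satisfies*
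$$\int_S|\tilde\rho-\rho|\le K\,n^{-3(\alpha+1)/2}.$$
*If $\varphi_+=\varphi_-$, the bound improves to $Ke^{-c\sqrt n}$. Here $K=CM^Ce^{x_0^2}$, and $C,c$ depend only on $r,\kappa,\alpha$.*

No smoothness is assumed outside $[x_0-r,x_0+r]$, so singularities elsewhere do not affect the rate.

*Proof.* Throughout, $K$ denotes a constant of the stated form. Put $u=x-x_0$, $q=\alpha+1$ and $h=r/Z=64r/N^3$. Take $W$ from Lemma 4.3 with $m=2N$, $\gamma=2/r$ and $\varepsilon=\min(\kappa/4,1/32)$.

Let $R_\pm$ be the Taylor polynomials of degree $N$ of $\varphi_\pm$ at $x_0$. Cauchy's estimates give $|R_\pm-\varphi_\pm|\le M2^{-N}$ for $|u|\le r$, and $|R_\pm|\le2M\max(1,|u|/r)^N$ on $\mathbb R$. Define
$$U_\pm=F_N(\pm u/h)^2,\qquad A=W^2\,(U_+R_+^2+U_-R_-^2),\qquad B=W^2\,(U_++U_-).$$
These polynomials have degree $O(N^2)$, so they belong to $\mathcal S_{2n}$ for $N=\lfloor c\sqrt n\rfloor$. We may assume $N\ge N_0$, since the error never exceeds $2$. We estimate $D=\mathbb D(A\theta\|B\rho)$ on two regions.

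*The region $|u|\ge r$.* The lemmas and the inequality $e^{1/2}<2$ give
$$A,B\le8M^2\,8^{-N}e^{2\varepsilon u^2},\qquad A\le4M^2(|u|/r)^{2N}B.$$
Since $\psi(a,b)\le b+a\log_+(a/b)$,
$$\psi(A\theta,B\rho)\le8M^28^{-N}e^{2\varepsilon u^2}\Big[\rho+\theta\Big(\log(4M^2)+2N\log\frac{|u|}r+|\log\theta|+|\log\rho|\Big)\Big].$$
Now $2\varepsilon u^2\le4\varepsilon x^2+x_0^2$, $4\varepsilon\le\kappa$ and $8\varepsilon\le1/4$. Applying Cauchy–Schwarz to the last term, we see that this region contributes at most $KN8^{-N}$.

*The region $|u|<r$.* By symmetry it suffices to treat $0<u<r$. There $|W|\le C$ and
$$|A-\varphi_+^2B|\le W^2\big[3M^22^{-N}(U_++U_-)+Mu^\alpha U_-\big].$$
The bound $\psi(a,b)\le(a-b)^2/b$ and Lemma 4.2 give
$$\psi(A\theta,B\rho)\le K\Big[4^{-N}(U_++U_-)+u^{2\alpha}\frac{U_-^2}{U_+}\Big]\le K\Big[2^{-N}+\frac{u^{2\alpha}}{(1+u/h)^{2\alpha+2}}\Big].$$
Adding the two regions, we obtain
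$$D\le K\,(2^{-N}+h^{2\alpha+1}).\tag{13}$$
If $\varphi_+=\varphi_-$, the term $Mu^\alpha U_-$ is absent, and so is the term $h^{2\alpha+1}$.

*The weight on $S$.* Put $v=|u|/r\le1/16$ and $z=|u|/h$. Then $2m\gamma^2u^2=16Nv^2\le Nv^{1/3}/4=z^{1/3}$, so $W^2\ge e^{-z^{1/3}}$. By (12),
$$B\ge c\,(1+z)^{-2q}e^{z^{1/3}}\ge c\,(1+z)^2 .$$
Hence $\inf_SB\ge c$ and $\int_S\rho/B\le CM^2h$. Inserting these bounds and (13) into (8) gives the bound $Kh^{\alpha+1}$, or $K2^{-N/2}$ if $\varphi_+=\varphi_-$. Since $h\le Cn^{-3/2}$, the theorem follows. ∎

To pass to the whole line, we note that $\int\tilde\rho\le1$ implies, for every measurable $S$,
$$\|\tilde\rho-\rho\|_1\le2\int_S|\tilde\rho-\rho|+2\int_{\mathbb R\setminus S}\rho .\tag{14}$$

**Corollary 4.5.** *Let $\int e^{\kappa x^2}\rho<\infty$. Suppose that finitely many break points cut $\mathbb R$ into intervals, and that from each interval $\log\rho$ extends holomorphically to a complex neighborhood of fixed width, with modulus at most $C(1+|z|^2)$. Then, uniformly over the relaxed surrogates,*
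$$\|\tilde\rho-\rho\|_1=O(n^{-3/2}).$$
*If moreover $\rho\in C^{\alpha-1}(\mathbb R)$ for some $\alpha\ge1$, the error is $O(n^{-3(\alpha+1)/2})$.*

*Proof.* Put $\alpha=0$ in the first case. Theorem 4.4 applies at each break point with some common $r$. At every $x_0$ at distance at least $r/16$ from the break points, it applies with radius $r/16$, $\varphi_+=\varphi_-$ and $M=e^{C(1+x_0^2)}$.

Let $\kappa L^2=\frac32(\alpha+1)\log n$. Cover $[-L,L]$ by the intervals $S$ of the break points and by $O(L)$ intervals of the second kind. The constants $K$ of the latter are bounded by a power of $n$, so their total contribution is $O(e^{-c\sqrt n})$. The mass of $\rho$ outside $[-L,L]$ is $O(e^{-\kappa L^2})$. Now apply (14). ∎

We next compare with the surrogate $\theta/Q$ of [2]. If it has the same power moments as $\rho$ up to order $2n$, then $\int Q\rho=\int\theta=1$.

**Proposition 4.6.** *Let $\rho$ be bounded below by a positive multiple of a Gaussian density, and let it have distinct finite one-sided limits at $x_0$. Let $Q_n\in\mathcal S_{2n}\setminus\{0\}$ satisfy $\int Q_n\rho\le1$. For every neighborhood $S$ of $x_0$ and every $\varepsilon>0$,*
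$$\liminf_{n\to\infty}\ n^{1/2+\varepsilon}\int_S|\theta/Q_n-\rho|>0 .$$

*Proof.* Write $Q_n=p_1^2+p_2^2$. The $p_i$ have degree at most $n$ and are bounded in a fixed Gaussian $L^2$ space. In that space the Hermite expansion gives $\|p'\|\le C\sqrt n\,\|p\|$. By the Sobolev inequality, $|p_i^{(j)}|\le C_jn^{(j+1)/2}$ on $[x_0-1,x_0+1]$, and hence $|Q_n^{(k)}|\le C_kn^{k/2+1}$ there.

Fix $k>1/\varepsilon$ and put $h=n^{-1/2-\varepsilon}$. On $[-1,1]$, the function $v\mapsto Q_n(x_0+hv)$ is within $O(n^{1-k\varepsilon})=o(1)$ of a polynomial of degree less than $k$. If the lower limit were zero, a subsequence of these polynomials would converge in measure to the step function with values $\theta(x_0)/\rho(x_0\pm)$. This is impossible, because a finite-dimensional space is closed under convergence in measure. ∎

Finally, the exponent $3/2$ in Theorem 4.4 cannot be increased, even if exact matching is required.

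**Proposition 4.7.** *There are $M,c>0$ with the following property. For every large $n$, there are probability densities $\rho_n$ and $\tilde\rho_n$ with identical $\sigma_k$ and $\xi_k$, $0\le k\le2n$, such that $\rho_n$ satisfies the hypotheses of Theorem 4.4 with $x_0=0$, $r=1$, $\alpha=0$, $\kappa=1/4$, and*
$$\int_S|\tilde\rho_n-\rho_n|\ge c\,n^{-3/2}.$$

The proof is given in Appendix B.

## 5. Examples

**Example 1 (exact matching can fail).** Let $\theta=\mathcal N(0,1)$, $\rho=\mathcal N(0,4)$ and $n=1$. Suppose that a rational exact surrogate exists. Its reflection is one too, so it is even by Theorem 3.2(ii). Replacing $P$ and $Q$ by their even parts, we may write it as $g(x^2)\,x^2\theta(x)$, where
$$g(v)=\frac{p_0/v+p_2}{q_0+q_2v},\qquad p_0,p_2,q_0,q_2\ge0 .$$
The function $g$ is nonincreasing, and $x^2\theta$ is a probability density. Chebyshev's integral inequality therefore gives
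$$4=\int x^2g(x^2)\,x^2\theta\le\int x^4\theta\cdot\int g(x^2)\,x^2\theta=3,$$
a contradiction. Thus Theorem 3.2 of [1] does not hold as stated, although the Hankel matrix is positive definite and the data come from a Gaussian density.

**Example 2 (a single step).** Let $\theta=\mathcal N(0,1)$ and $\rho=(1+\frac12\operatorname{sign}x)\,\theta$. Here the polynomial $W$ is not needed. In Lemma 4.2 take $N=n$ and $q=1$, and put $r=2\sqrt n$ and $h=r/Z=128\,n^{-5/2}$. Let
$$U_\pm=F_n(\pm x/h)^2,\qquad A=\tfrac32U_++\tfrac12U_-,\qquad B=U_++U_-.$$
By (6), $\psi(A\theta,B\rho)\le2\theta\,U_\mp^2/B$ for $\pm x>0$. For $|x|\le r$ this is at most $C(1+|x|/h)^{-2}$. For $|x|>r$ it is at most $4e^{n/2}(x/r)^{2n}\theta$, whose integral is at most $4\cdot2^{-n}$ because $\int x^{2n}\theta\le n^n$.

Hence $D\le Ch$. Since $B\ge c(1+|x|/h)^2$ on $[-r,r]$, inequalities (8) and (14) give
$$\|\hat\rho-\rho\|_1=O(n^{-5/2}).$$
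By Proposition 4.6, the error of the power moment surrogate is at least of order $n^{-1/2-\varepsilon}$.

**Example 3 (robot localization).** In the localization problem of [1], $x_{t+1}=x_t+1+w_t$ with Gaussian $x_0$ and $w_t$, and the observation noise is Gumbel. With a fixed Gaussian $\theta$, Theorem 2.2(b) applies with $\eta_t'=1$. The filter therefore converges geometrically in $n$ on every finite horizon.

If instead $\sup_t|f_t|<1$, and $x_0$ and the $\eta_t'$ are uniformly sub-Gaussian, then $\kappa$ and $M$ do not depend on $t$. In that case $O(\log(t/\varepsilon))$ parameters suffice for an expected error $\varepsilon$ at time $t$.

## 6. Conclusions

Relaxing the moment equations to Hankel inequalities gives a rational surrogate that always exists and is unique. One weighted inequality then yields convergence in total variation, a geometric rate for the filter, and a proof that the logarithmic moments improve the rate at a jump.

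Some limitations remain. We have assumed exact integration and optimization. The bound for the filter grows linearly in time, and the rates of Section 4 require sub-Gaussian tails. Proposition 4.7 concerns the set of all densities with the given moments, and we have not determined whether the particular solution $\hat\rho$ has a better worst-case rate.

## Appendix A. Proof of Theorem 2.2

**Lemma A.1.** *Let $k$ be a probability density whose translates $k_m=k(\cdot-m)$ satisfy $\int\theta\log^2k_m<\infty$. For every probability measure $\pi$,*
$$e_n\Big(\int k_m\,\pi(dm)\Big)\le\int e_n(k_m)\,\pi(dm).$$

*Proof.* By the continuity shown in Corollary 3.3, the infimum defining $e_n(k_m)$ can be taken over a fixed countable dense subset of $\mathcal S_{2n}$. For $0<\varepsilon<1$ we can therefore choose $A_m$ measurably with $\mathbb D(A_m\theta\|k_m)\le e_n(k_m)+\varepsilon\le2$.

By (6), $\int A_m\theta\le(1+\sqrt2)^2$, so the coefficients of $A_m$ are bounded and $A=\int A_m\,\pi(dm)$ belongs to $\mathcal S_{2n}$. Jensen's inequality for $\psi$ gives the claim with an additional $\varepsilon$, which is arbitrary. ∎

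**Lemma A.2.** *If $\theta$ is Gaussian, then $e_n(\mathcal N(m,s^2))\le Ce^{Cm^2-cn}$, where $C,c$ depend only on $\theta$ and $s$.*

*Proof.* After an affine change of variable, $\theta=\mathcal N(0,1)$. Write $k=\mathcal N(m,s^2)$ and expand $\sqrt{k/\theta}=\sum a_jH_j$ in the orthonormal Hermite polynomials of $\theta$. Their generating function gives
$$\sum_ja_j\frac{z^j}{\sqrt{j!}}=\int\sqrt{k\theta}\;e^{zx-z^2/2}\,dx=a_0\exp\Big(\frac{mz}{1+s^2}+\frac{\beta z^2}2\Big),\qquad\beta=\frac{s^2-1}{s^2+1},$$
with $0<a_0\le1$. Fix $b$ with $|\beta|<b<1$. The right-hand side has modulus at most $e^{Cm^2+b|z|^2/2}$. Cauchy's estimate on $|z|^2=j/b$ and Stirling's formula give $|a_j|\le Ce^{Cm^2}j^{1/4}b^{j/2}$ for $j\ge1$. Hence $p=\sum_{j\le n}a_jH_j$ satisfies
$$\|p\sqrt\theta-\sqrt k\|_2\le Ce^{Cm^2-cn}.$$

The Hermite functions $H_j\sqrt\theta$ are uniformly bounded and $\sum a_j^2=1$, so $p^2\theta\le Cn$. Therefore $1+\log_+(p^2\theta/k)\le C(n+m^2+x^2)$. The three-term recurrence gives $\|x^2p\sqrt\theta\|_2\le Cn$. By the last bound in (6) and Cauchy–Schwarz,
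$$\mathbb D(p^2\theta\|k)\le C(n+m^2)\,\|p\sqrt\theta-\sqrt k\|_2 ,$$
and the factor $n+m^2$ can be absorbed into the exponential. ∎

*Proof of Theorem 2.2.* We compare joint laws of the state and the observations, a device used for finite state spaces in [17]. In case (b), the hypotheses of (a) hold for $j<t$, because $\eta_j=x_{j+1}-f_jx_j$ and $ce^{-Cx^2}\le\rho_{\eta_j}(x)\le C$.

Let $\mu_j(x,\mathcal Y_j)$ be the joint density of $(x_j,\mathcal Y_j)$, and let $p_j=\int\mu_j\,dx$. Define $\nu_0=\mu_0$, $z_j=\int\nu_j\,dx$ and
$$\nu_{j+1}(x,\mathcal Y_{j+1})=\rho_{\epsilon_{j+1}}(y_{j+1}-h_{j+1}x)\;z_j(\mathcal Y_j)\;\hat\rho_{x_{j+1}|\mathcal Y_j}(x),$$
with the value zero where $z_j=0$. Then $\nu_j=z_j\,\hat\rho_{x_j|\mathcal Y_j}$.

*Step 1: the algorithm is well defined.* We show by induction that
$$\iint B(x)\,\nu_j\,dx\,d\mathcal Y_j\le\mathbb E\,B(x_j),\qquad B\in\mathcal S_{2n}.\tag{15}$$
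This holds for $j=0$. If it holds for $j$, then $\pi=\hat\rho_{x_j|\mathcal Y_j}$ has $2n$ finite moments for almost every $\mathcal Y_j$ with $z_j>0$, and so does $\rho_j^\circ$. For a bounded interval $I$ with $\pi(I)>0$, Jensen's inequality gives
$$\log\rho_j^\circ(x)\ge\log\pi(I)+\frac1{\pi(I)}\int_I\log\rho_{\eta_j}(x-f_j\omega)\,\pi(d\omega).$$
By Minkowski's inequality, the negative part of $\log\rho_j^\circ$ lies in $L^2(\theta)$. The positive part is at most $\rho_j^\circ$. Hence $\rho_j^\circ\in\mathcal R_{2n}$, and Theorem 3.2 applies. The pair $(P,Q)$ can be chosen measurably in $\mathcal Y_j$, since it minimizes a jointly measurable function that is lower semicontinuous in $(P,Q)$ [18, Chapter 14].

The polynomial $\bar B(\omega)=\mathbb E\,B(f_j\omega+\eta_j)$ belongs to $\mathcal S_{2n}$. By (3),
$$\iint B\nu_{j+1}\le\iint\bar B\nu_j\le\mathbb E\,\bar B(x_j)=\mathbb E\,B(x_{j+1}),$$
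which proves (15). The surrogates are positive almost everywhere, so the same induction shows that $z_j>0$ almost everywhere on $\{p_j>0\}$.

*Step 2: propagation of the error.* Put $\Delta_j=\iint|\nu_j-\mu_j|$, so that $\Delta_0=0$. Then
$$\mathbb E\,\|\hat\rho_{x_j|\mathcal Y_j}-\rho_{x_j|\mathcal Y_j}\|_1\le\Delta_j+\int|z_j-p_j|\,d\mathcal Y_j\le2\Delta_j .\tag{16}$$
The observation density integrates to one in $y_{j+1}$, and the map (2) is a contraction in $L^1$. Hence
$$\Delta_{j+1}\le\Delta_j+\int z_j\,\|\hat\rho_{x_{j+1}|\mathcal Y_j}-\rho_j^\circ\|_1\,d\mathcal Y_j .$$
Let $g_{n,j}(\omega)=e_n(\rho_{\eta_j}(\cdot-f_j\omega))$. By (9), Lemma A.1, Cauchy–Schwarz and $\int z_j\le1$,
$$\Delta_{j+1}\le\Delta_j+4\Big(\iint g_{n,j}\,\nu_j\Big)^{1/2}.\tag{17}$$

*Step 3: case (a).* We have $0\le g_{n,j}\le1$, and $g_{n,j}\to0$ pointwise by Corollary 3.3. Since $\iint g_{n,j}\nu_j\le\mathbb E\,g_{n,j}(x_j)+\Delta_j$, induction in (17) gives $\Delta_j\to0$ for every $j$. Now use (16).

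*Step 4: case (b).* By Lemma A.2 and the bound $e_n\le1$, there is $\varepsilon>0$ such that
$$e_n(\mathcal N(m,s^2))\le Ce^{-cn}+\big(m^2/(\varepsilon n)\big)^k$$
for all $m$ and all integers $k\ge0$. By Lemma A.1,
$$g_{n,j}(\omega)\le Ce^{-cn}+(\varepsilon n)^{-k}\,\mathbb E\,(f_j\omega+\eta_j')^{2k}.$$
For $k\le n$, the right-hand side belongs to $\mathcal S_{2n}$. By Jensen's inequality,
$$\mathbb E\,(f_jx_j+\eta_j')^{2k}\le\mathbb E\,x_{j+1}^{2k}\le M(k/\kappa)^k,\qquad j<t.$$
Taking $k=\lfloor n\min(1,\kappa\varepsilon/e)\rfloor$ and using (15), we get $\iint g_{n,j}\nu_j\le Ce^{-cn}+Me^{-k}$. Summing (17) over $j<t$ and using (16) completes the proof. ∎

## Appendix B. Proof of Proposition 4.7

*Step 1: two functions with vanishing moments.* We adapt Stieltjes' classical example of an indeterminate moment problem. For $\operatorname{Re}a>0$,
$$\int_0^\infty x^ke^{-ax^{1/3}}dx=3\,(3k+2)!\;a^{-3k-3}.$$
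Put $E(x)=e^{-|x|^{1/3}}$ and, for $x>0$,
$$V(x)=E(x)-e^{-x^{1/3}/2}\cos\big(\sqrt3\,x^{1/3}/2\big).$$
The cases $a=1$ and $a=e^{i\pi/3}$ show that $\int_0^\infty x^kV=\int_{\mathbb R}x^kE$ for all $k\ge0$. In particular $\int_0^\infty V=12$.

Let $b=1$ and $G(x)=2V(-x)$ for $x<0$. Let $b=2$ and $G(x)=-V(x)$ for $x>0$. Since $E$ is even, all moments of $\phi_1=bG$ and $\phi_2=G-E$ vanish. Moreover $|G|\le4\sqrt E$ and $|\phi_i|\le5\sqrt E$.

*Step 2: truncation.* Let $\tau\ge32$ and $h=\tau^{-3}$, and put $L_i(p)=\int_{-1}^1p(x)\phi_i(x/h)\,dx$. Trivially $|L_i(x^k)|\le10$. For $k\le\tau/16$ we have $3k+2\le\tau/4$, and Step 1 gives
$$|L_i(x^k)|\le30\int_1^\infty v^{3k+2}e^{-\tau v/2}dv\le10\,e^{-\tau/2}.$$
Thus $|L_i(x^k)|\le10\,e^{k-\tau/16}$ for all $k$.

Let $\Omega=\{|x|>1\}$, and let $\mathcal E=\{p\theta:\deg p\le2n\}$, the span of the first $2n+1$ standard Hermite functions. For $p\theta\in\mathcal E$, the Hermite expansion gives
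$$\|p'\theta\|_2\le2\sqrt n\,\|p\theta\|_2,\qquad\|p\theta\|_\infty\le C\sqrt n\,\|p\theta\|_2 .$$
Hence $|p^{(k)}(0)|\le C\sqrt n\,(2\sqrt n)^k\|p\theta\|_2$.

We also use [19, Theorem 2.1(iii)]. It states that if a set $\Omega$ contains a fixed proportion of every interval of some fixed length, as ours does, then $\|g\|_2\le Ce^{C\sqrt n}\|g\|_{L^2(\Omega)}$ for all $g\in\mathcal E$. Expanding $p$ at the origin now gives
$$|L_i(p)|\le e^{C\sqrt n-\tau/16}\,\|p\theta\|_{L^2(\Omega)} .$$
By the Riesz representation theorem, there are $w_i\in\mathcal E$ with $L_i(p)=\int_\Omega p\theta w_i$ for $\deg p\le2n$. The same inequalities give $\|w_i\|_\infty\le e^{C\sqrt n-\tau/16}$. We take $\tau$ to be a large constant times $\sqrt n$, so that $\|w_i\|_\infty\le1$ and $h=cn^{-3/2}$.

*Step 3: two pairs with equal moments.* Let $s=1/100$. Define the bounded pairs $(u,v)$ and $(\tilde u,\tilde v)$ by
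$$(u,v)=(b,\log b),\qquad(\tilde u,\tilde v)=\Big(b+\frac{s\phi_1(x/h)}\theta,\ \log b+\frac{s\phi_2(x/h)}\theta\Big)\qquad\text{on }[-1,1],$$
$$(u,v)=(2,0),\qquad(\tilde u,\tilde v)=(2-sw_1,\,-sw_2)\qquad\text{on }\Omega .$$
By construction, $\int p\theta(\tilde u-u)=\int p\theta(\tilde v-v)=0$ for $\deg p\le2n$.

Clearly $v\le\log u$ everywhere and $\tilde v\le\log\tilde u$ on $\Omega$. On $[-1,1]$ we have $\theta>0.24$, so $g=sG(x/h)/\theta$ satisfies $|g|\le1/2$ and $g^2\le sE(x/h)/\theta$. The inequality $\log(1+g)\ge g-g^2$ then gives $\tilde v\le\log\tilde u$ there as well.

*Step 4: realization by densities.* Define the bounded function $\omega\ge0$ by $e^v\cosh\omega=u$. For a measurable function $\chi$ with values $\pm1$, put
$$\rho_n=\theta e^{v+\chi\omega}=\theta\,(u+\chi e^v\sinh\omega).$$
By Lyapunov's convexity theorem, $\chi$ can be chosen orthogonal to any finite family of integrable functions. We choose it so that
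$$\int x^k\rho_n=\int x^k\theta u,\qquad\int x^k\theta\log\frac{\rho_n}\theta=\int x^k\theta v\quad(k\le2n),\qquad\int_0^{1/16}\rho_n=\int_0^{1/16}\theta u .$$
Construct $\tilde\rho_n$ from $(\tilde u,\tilde v)$ in the same way. By Step 3, the two functions have identical $\sigma_k$ and $\xi_k$ for $0\le k\le2n$. Furthermore,
$$\int_0^{1/16}(\tilde\rho_n-\rho_n)=-2sh\int_0^{1/(16h)}V=-(24s+o(1))\,h .$$

Finally, divide both functions by their common mass, which lies in $[1,2]$. The ratio $\rho_n/\theta$ is then constant on $(-1,0)$ and on $(0,1)$, and it is bounded above and below on $\mathbb R$ by absolute positive constants. Hence $\rho_n$ satisfies the hypotheses of Theorem 4.4 with an absolute constant $M$, and the last display gives the lower bound. ∎
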